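# Exact Asymptotics for Empirical and Poisson Processes on Classes of Sets with Boundaries of Critical Smoothness

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $P$ be a law with a continuous density on the unit cube $I^d$, $d\ge2$, and let $P_n$ be its empirical measure. Let $\mathcal C$ consist of the sets $\{x_d\le f(x_1,\dots,x_{d-1})\}$, where $f$ ranges over a Hölder ball of the critical order $d-1$. It is shown that
$$n^{1/2}(\log n)^{-3/4}\sup\{|(P_n-P)(A)|:A\in\mathcal C\}$$
converges almost surely to a finite constant, which is positive if $P$ is uniform. The Poisson analogue converges in mean square to the same constant. The constant is the value of a variational problem for the boundary $f$. Its integrand is given by the infimum of the quasiconcave (in Morrey's sense) supersolutions of a nonlinear second order equation.

## 1. Introduction

Fix $d\ge2$, put $m=d-1$ and $Q=[0,1]^m$, and write points of $\mathbb R^d$ as $(x,y)$ with $x\in\mathbb R^m$. For a function $f$ on $\mathbb R^m$ set
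$$|f|_*=\max_{|p|\le m-1}\sup_x|D^pf(x)|,\qquad \|f\|_{(m)}=|f|_*+\max_{|p|=m-1}\sup_{x\ne x'}\frac{|D^pf(x)-D^pf(x')|}{|x-x'|}.$$
For $K>0$ let $\mathcal C$ be the class of sets $\{(x,y)\in I^d:y\le f(x)\}$ with $\|f\|_{(m)}\le K$. This is the class $\mathcal C(d-1,d,K)$ of Dudley (1982).

Write $\nabla^if=(D^pf)_{|p|=i}$, and let $\mathbb V$ be the Euclidean space in which $\nabla^mf$ takes its values. Put
$$K_f=K-|f|_*,\qquad B_0=\Big\{T\in\mathbb V:\ \sum_{i=1}^mT_{p+e_i}^2\le1\text{ whenever }|p|=m-1\Big\}.$$
Then $\|f\|_{(m)}\le K$ means that $K_f\ge0$ and $\nabla^mf\in K_fB_0$ a.e.

Let $P$ have density $\rho$ on $I^d$, with $\rho=0$ elsewhere. Let $P_n$ be the empirical measure of the first $n$ terms of an i.i.d. sequence with law $P$, and $\nu_n=n^{1/2}(P_n-P)$. Let $Y_\lambda$ be the centered Poisson process with intensity $\lambda P$. Put $\|\mu\|_{\mathcal C}=\sup_{A\in\mathcal C}|\mu(A)|$ and
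$$N=N(\lambda)=(\log\lambda)/(2m).$$

**Theorem 1.** *For each $d\ge2$ there is a bounded, continuous, strictly positive function $u$ on the interior of $B_0$ with the following property. Let $K>0$, let $\rho$ be continuous on $I^d$, and put*
$$\Lambda=\sup_{\|f\|_{(m)}<K}\ K_f^{1/2}\int_{\{x\in Q:\,0<f(x)<1\}}\rho(x,f(x))^{1/2}\,u\big(\nabla^mf(x)/K_f\big)\,dx .$$
*Then*
$$N(n)^{-3/4}\|\nu_n\|_{\mathcal C}\to\Lambda\ \text{ a.s. and in }L^2,\qquad \lambda^{-1/2}N(\lambda)^{-3/4}\|Y_\lambda\|_{\mathcal C}\to\Lambda\ \text{ in }L^2 .$$
*If $P$ is uniform, then $0<K^{1/2}u(0)\le\Lambda\le K^{1/2}\sup u$.*

*Remarks.* For uniform $P$, Dudley (1982, Theorems 2 and 3) showed that with probability tending to 1, $\|\nu_n\|_{\mathcal C}$ lies between $c(\log n)^{1/2}(\log\log n)^{-1/2-\delta}$ and $(\log n)^{1+\delta}$. He left the correct power of $\log n$ open. Theorem 1 gives the power and also the leading constant, in every dimension.

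For $d=2$ the order $(\log n)^{3/4}$ is known from work on matchings: Shor (1986), Rhee and Talagrand (1988), Leighton and Shor (1989), Talagrand (1994). Han (2021) found sharp orders under noncritical entropy conditions, with the upper bound $O(\log n)$ in the critical case.

The closest results on leading constants are planar. Otto, Palmieri and Wagner (2025) and Otto and Palmieri (2026) obtained the constant for white noise under a graph penalized by its Dirichlet energy. Cheng, Otto and Palmieri (2026) obtained it for the ratio of white noise to perimeter, and Cheng, Otto, Palmieri and Wachtel (2026) for minimax matching. Those problems control an integral of the slope. Here a derivative of order $d-1$ is constrained at every point, so a whole function $u$ has to be found.

To describe $u$, let $\chi_f(x,y)=1\{y\le f(x)\}-1\{y\le0\}$. Let $Z_\lambda(f)$ be $\lambda^{-1/2}$ times the integral of $\chi_f$ against a centered Poisson process of constant intensity $\lambda$ on $Q\times\mathbb R$. Let $W(f)$ be the integral of $\chi_f$ against white noise on $Q\times\mathbb R$. Let $\mathcal D=C_c^\infty((0,1)^m)$, and let $\|h\|$ denote the Sobolev norm of $H^{m+1}(Q)$.

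For a quadratic form $A$ on $\mathbb V$ put $A[h]=\frac12\int_QA(\nabla^mh)$. Let $\mathcal A$ be the open convex cone of forms such that $A[h]\ge c\|\nabla^mh\|_2^2$ on $\mathcal D$ for some $c>0$. It contains $\mathbf I(z)=|z|^2$. For $A\in\mathcal A$ define
$$\xi_\varepsilon(A)=\sup_{h\in\mathcal D}\{W(h)-A[h]-\varepsilon^2\|h\|^2\},\qquad G(A)=\limsup_{\varepsilon\downarrow0}\frac{E\xi_\varepsilon(A)}{\log(1/\varepsilon)}\ \ge0.$$
Call $w\in C_c^\infty(\mathbb V)$ a *barrier* for a compact convex set $B$ if, for some open $U\supset B$,

(i) $\int_Qw(T+\nabla^mh)\le w(T)$ whenever $h\in\mathcal D$ and $T+\nabla^mh$ takes its values in $U$;

(ii) $-D^2w(T)\in\mathcal A$ and $G(-D^2w(T))\le\frac34w(T)$ for all $T\in U$.

Condition (i) is quasiconcavity in the sense of Morrey, as extended to higher derivatives by Meyers (1965). By (ii), $w\ge0$ on $U$.

**Theorem 2.** *Let $B=-B$ be a convex body in $\mathbb V$ with interior $B^\circ$. For $T\in B^\circ$ let*
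$$V_\lambda(T)=E\sup\{Z_\lambda(h):h\in\mathcal D,\ T+\nabla^mh\in B\text{ on }Q\}.$$
*Then*
$$u_B(T):=\lim_{\lambda\to\infty}N^{-3/4}V_\lambda(T)=\inf\{w(T):w\text{ is a barrier for }B\}.$$
*The function $u_B$ is bounded, continuous and strictly positive. In Theorem 1, $u=u_{B_0}$.*

In the plane the infimum can be computed.

**Theorem 3.** *If $d=2$, then $g=G(\mathbf I)\in(0,\infty)$ and $u(T)=(4g/3)^{3/4}(1-T^2)^{1/2}$. For uniform $P$, therefore, $\|\nu_n\|_{\mathcal C}\sim K^{1/2}(\frac23g\log n)^{3/4}$ a.s.*

No numerical value of $G$ is obtained. Sections 2–3 contain lemmas. Theorem 2 is proved in Sects. 4–5, and Theorems 1 and 3 in Sect. 6.

The problem defining $G$ is a higher order version, with a different cutoff, of that of Otto, Palmieri and Wagner. A scalar recursion analogous to (ii) appears in Cheng, Otto and Palmieri (2026). Building a boundary scale by scale is Dudley's method. Taking amplitudes of order $N^{-1/2}$, and stopping before the constraint is violated, goes back to Shor.

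## 2. Lemmas: Comparison and Poissonization

The norms in Theorem 1 are measurable (Dudley, 1982, Sect. 4). Other suprema over functions are essential suprema, so their means are limits of means of finite maxima. Constants $c,C$ may change from line to line.

Let $\rho\ge0$ now be any bounded measurable function on $\mathbb R^d$ which vanishes for $x$ outside a bounded set. Define $Z^\rho_\lambda$ like $Z_\lambda$, using intensity $\lambda\rho$. If $\rho$ depends only on $x$, vertical shears and reflection preserve the intensity. So, as processes in $f$,
$$Z^\rho_\lambda(f_0+f)-Z^\rho_\lambda(f_0)\overset{\mathcal L}=Z^\rho_\lambda(f),\qquad -Z^\rho_\lambda(f)\overset{\mathcal L}=Z^\rho_\lambda(-f).\tag{2.1}$$
For a cube $J=x_0+\ell Q$ of volume $|J|$, let $h_J(x)=\ell^mh((x-x_0)/\ell)$ on $J$ and $h_J=0$ elsewhere. If $\rho$ equals a constant $\sigma^2>0$ on $J\times\mathbb R$ and $a>0$, then
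$$Z^\rho_\lambda(ah_J)\overset{\mathcal L}=\sigma a^{1/2}|J|\,Z_\mu(h),\qquad \mu=\lambda\sigma^2a|J|^2.\tag{2.2}$$
Likewise $W(ah_J)\overset{\mathcal L}=a^{1/2}|J|W(h)$ for $J\subset Q$. Increasing $\rho$ adds an independent centered process. By Jensen's inequality, for any constants $c_f$,
$$E\sup_f\{Z^\rho_\lambda(f)+c_f\}\ \text{ is nondecreasing in }\rho.\tag{2.3}$$
If $|f|\le t$ throughout a class, the Poisson Poincaré inequality (Last and Penrose, 2017, Theorem 18.7) gives
$$\operatorname{Var}\sup_f\big(\pm Z^\rho_\lambda(f)\big)\le\int_{|y|\le t}\rho.\tag{2.4}$$
Thus the mean of the maximum of a fixed number of such suprema exceeds the largest of their means by $O(1)$.

The next lemma allows the pieces of a boundary to be optimized separately, even when they involve the same Poisson points.

**(2.5) Lemma.** *Let $\rho$ depend only on $x$, and $Z=Z_\lambda^\rho$. For bounded measurable functions $f_i^j$ and real numbers $c_i^j$, $1\le j\le r$,*
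$$E\sup_i\Big\{Z\Big(\sum_jf_i^j\Big)+\sum_jc_i^j\Big\}\le\sum_jE\sup_i\{Z(f_i^j)+c_i^j\}.$$
*The same is true for $W$.*

*Proof.* We may take $r=2$, finitely many $i$, and, by changing $\rho$ and the constants, $\lambda=1$. Write $f_i,g_i$ for $f_i^1,f_i^2$. For $0\le t\le1$, let $\xi_i(t)$ be $c_i^1+c_i^2$ plus the centered integrals of $\chi_{f_i+g_i},\chi_{f_i},\chi_{g_i}$ against three independent Poisson processes of respective intensities $t\rho,(1-t)\rho,(1-t)\rho$. It suffices to show that $E\max_i\xi_i(t)$ is nonincreasing.

Since $\int\chi_f\,dy=f(x)$, the total centering does not depend on $t$. Differentiating the compound Poisson laws gives
$$\frac d{dt}E\max_i\xi_i(t)=\int E\big[\Psi(\mathbf f(x)+\mathbf g(x))-\Psi(\mathbf f(x))-\Psi(\mathbf g(x))\big]\rho(x)\,dx,$$
where $\mathbf f=(f_i)$, $\mathbf g=(g_i)$, and
$$\Psi(v)=\int\big[\max_i(\xi_i+1\{y\le v_i\})-\max_i\xi_i-1\{y\le0\}\big]dy.$$
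For $0<s<1$ the set $I_s=\{i:\xi_i+1>s+\max_j\xi_j\}$ is nonempty, and
$$\max_i(\xi_i+1\{y\le v_i\})-\max_i\xi_i=\int_0^11\{y\le\max_{i\in I_s}v_i\}\,ds.$$
Hence $\Psi(v)=\int_0^1\max_{i\in I_s}v_i\,ds$. This is subadditive in $v$, so the derivative is $\le0$. For $W$, let $\lambda\to\infty$ with finitely many $i$. Q.E.D.

*Note.* For $W$ the lemma is a case of the Sudakov–Fernique inequality with means (Vitale, 2000). Interpolation of infinitely divisible laws is treated by Houdré, Pérez-Abreu and Surgailis (1998).

By Birman and Solomjak (1967), the ball $\{\|h\|\le M\}$ can be covered by
$$\exp\big(C(M/\delta)^{m/(m+1)}\big)\tag{2.6}$$
sets of diameter at most $\delta$ in the supremum norm.

**(2.7) Lemma.** *As $\mu\to\infty$, $Z_\mu$ converges in law to $W$ in the space of bounded functions on any ball $\{\|h\|\le M\}$. For all $\mu,M,\theta>0$,*
$$E\sup_{\|h\|\le M}Z_\mu(h)^2\le CM,\qquad E\sup_{\|h\|>M}\big(Z_\mu(h)-\theta\|h\|^2\big)^+\le C/(\theta M).$$
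*These bounds also hold for $W$.*

*Proof.* For the first two assertions we may take $M=1$, by (2.2). All the $\chi_h$ are then supported in a fixed box. By (2.6) their $L^2$ bracketing entropy is $O(\delta^{-2m/(m+1)})$, so the bracketing integral is finite. A uniformly bounded class with finite bracketing integral is Donsker, and the suprema of its empirical processes have bounded second moments (van der Vaart and Wellner, 1996, Theorems 2.5.6, 2.14.2, 2.14.5). Conditioning on the number of Poisson points in the box gives both assertions.

For the last one, sum over the shells $2^iM<\|h\|\le2^{i+1}M$, using $(z-t)^+\le z^2/(4t)$. Q.E.D.

**(2.8) Lemma.** *Let $\Omega$ be finite. For each $f\in\Omega$ let $\xi_1(f),\dots,\xi_r(f)$ be independent and nonnegative, with second moments at most $v$. Then*
$$E\max_{f\in\Omega}\frac1r\sum_{i}\big(E\xi_i(f)-\xi_i(f)\big)\le\big(2vr^{-1}\log|\Omega|\big)^{1/2}.$$

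*Proof.* For $t>0$ we have $Ee^{-t\xi_i}\le\exp(-tE\xi_i+t^2v/2)$. By Jensen's inequality the left side is at most $(\log|\Omega|)/(rt)+tv/2$. Minimize over $t$. Q.E.D.

**(2.9) Lemma.** *The convergence statements in Theorem 1 follow from $\lambda^{-1/2}N^{-3/4}E\|Y_\lambda\|_{\mathcal C}\to\Lambda$.*

*Proof.* Form the Poisson process from the first $n(\lambda)$ observations, where $n(\lambda)$ is an independent Poisson variable with mean $\lambda$. For $n=\lfloor\lambda\rfloor$, the variables $\|Y_\lambda\|_{\mathcal C}$ and $n^{1/2}\|\nu_n\|_{\mathcal C}$ differ by at most $|n(\lambda)-n|+1$, which is $O(\lambda^{1/2})$ in $L^2$. By McDiarmid (1989),
$$\Pr\{|\,\|\nu_n\|_{\mathcal C}-E\|\nu_n\|_{\mathcal C}|>t\}\le2e^{-2t^2}.$$
This gives convergence in $L^2$. Taking $t=\delta(\log n)^{3/4}$ and applying Borel–Cantelli gives a.s. convergence. Q.E.D.

## 3. Lemmas: The Problem on One Cube

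In this section $s=\log(1/\varepsilon)\ge1$, and constants may depend on $A$.

**(3.1) Lemma.** *For $A\in\mathcal A$, $E\xi_\varepsilon(A)\le Cs$ and $\operatorname{Var}\xi_\varepsilon(A)\le Cs^{1/2}$. The function $G$ is finite, nonincreasing, convex and continuous on $\mathcal A$.*

*Proof.* Put $\Pi(h)=A[h]+\varepsilon^2\|h\|^2$ and $r=\lceil s/\log2\rceil$. Write $h=\sum_{j=0}^rh^j$ by restricting the Fourier transform to $|\omega|\le1$, to $2^{j-1}<|\omega|\le2^j$ for $0<j<r$, and to $|\omega|>2^{r-1}$. By Plancherel's theorem,
$$\sum_{j=0}^r\sum_{i=0}^{m+1}4^{j(m-i)}\|\nabla^ih^j\|_2^2\le C\Pi(h).$$
On each dyadic cube $J\subset Q$ of side $2^{-j}$ write $h^j=(g^J)_J$. Then $\sum_J|J|\,\|g^J\|^2\le C\Pi(h)$, where the sum is over all $r+1$ generations. Lemmas 2.5 and 2.7 give
$$E\sup_h\{W(h)-\tfrac12\Pi(h)\}\le\sum_J|J|\,E\sup_g\{W(g)-c\|g\|^2\}\le Cs.$$
This bounds the mean.

Let $h^*$ maximize $W-\Pi$ over a finite subset of $\mathcal D$ containing $0$. Then $\frac12\Pi(h^*)\le W(h^*)-\frac12\Pi(h^*)$, so $E\Pi(h^*)\le Cs$. By the Gaussian Poincaré inequality, the variance of the maximum is at most $E\|h^*\|_1\le CE[\Pi(h^*)^{1/2}]\le Cs^{1/2}$. Now let the finite set increase.

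Finally, $\xi_\varepsilon(A)$ is convex and nonincreasing in $A$, so $G$ is too. A finite convex function on an open convex set is continuous. Q.E.D.

Call $(\mathcal H,L)$ a *menu* if $\mathcal H\subset\mathcal D$ is finite, $0\in\mathcal H$, and $L\ge2$ is an integer. Given any quadratic form $A$, put
$$\xi=\max_{h\in\mathcal H}\{W(h)-A[h]\},\qquad H_0=\max_{\mathcal H}\|\nabla^mh\|_2,\qquad H_1=L^{-1}\max_{\mathcal H}\|h\|,$$
$$\beta=\big(L^{-m}E[\xi^2]\log|\mathcal H|\big)^{1/2}+H_1(H_0+H_1).$$

**(3.2) Lemma.** *For $A\in\mathcal A$ there is a sequence of menus with $\beta\to0$ and $\liminf E\xi/\log L\ge G(A)$.*

*Proof.* Let $\xi'=\sup(W-\Pi/2)$. By Lemma 3.1, $E\xi'^2\le Cs^2$. Restricting the supremum defining $\xi_\varepsilon(A)$ to $\mathcal D_\varepsilon=\{\Pi\le s^2\}$ therefore lowers its mean by at most $E(\xi'-s^2/2)^+\le C$.

On $\mathcal D_\varepsilon$ we have $\|h\|\le M:=s/\varepsilon$. By (2.6), $\mathcal D_\varepsilon$ splits into at most $\exp(CM^m)$ parts of diameter at most $M^{-m}$ in the supremum norm. Let $\mathcal H$ consist of $0$ and one element from each part, chosen to minimize $\Pi$ on that part to within 1.

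Since $E(W(h)-W(h'))^2=\|h-h'\|_1$, the Gaussian entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) shows that the largest oscillation of $W$ on a part has mean at most
$$C\int_0^{M^{-m/2}}(M/t^2)^{m/(2m+2)}dt\le C.$$
Thus $E\xi\ge E\xi_\varepsilon(A)-C$. Also $0\le\xi\le\xi_\varepsilon(A)+s^2$, so $E\xi^2\le Cs^4$.

Take $L=\lceil s^6/\varepsilon\rceil$. Then $\log L\sim s$, $L^{-m}\log|\mathcal H|\le Cs^{-5}$, $H_0\le Cs$ and $H_1\le s^{-5}$. Hence $\beta\to0$. Let $\varepsilon\to0$ along a sequence attaining $G(A)$. Q.E.D.

For a barrier $w$ with neighborhood $U$, put $R(T,z)=w(T+z)-w(T)-Dw(T)z$.

**(3.3) Lemma.** *Let $B'\subset U$ be compact and $\eta>0$. For every sufficiently small $\varepsilon$,*
$$\limsup_{a\to0,\ \mu\to\infty}E\sup_{T\in B',\,h\in\mathcal D}\Big\{Z_\mu(h)+a^{-2}\min\Big(0,\int_QR(T,a\nabla^mh)\Big)-\varepsilon^2\|h\|^2-\tfrac34sw(T)\Big\}\le\eta s.$$

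*Proof.* By (ii), continuity of $G$ and compactness, there are finitely many $A_i\in\mathcal A$ such that each $T\in B'$ satisfies, for some $i$,
$$-D^2w(T)\ge A_i,\qquad G(A_i)\le\tfrac34w(T)+\eta/2.$$
The positive part of the supremum over $\|h\|>M$ has mean at most $C/(\varepsilon^2M)$, by Lemma 2.7.

For $\|h\|\le M$ the functions $|\nabla^mh|^2$ are uniformly integrable, by Rellich's theorem. Also $|R(T,z)-\frac12D^2w(T)(z)|\le C|z|^2\min(1,|z|)$. So the second term in braces is at most $-A_i[h]+o(1)$, uniformly as $a\to0$. By Lemma 2.7 the lim sup is at most
$$C/(\varepsilon^2M)+\eta s/2+\sum_iE\big(\xi_\varepsilon(A_i)-sG(A_i)\big)^+.$$
Let $M\to\infty$. The last sum is $o(s)$ by Lemma 3.1 and the definition of $G$. Q.E.D.

## 4. Proof of Theorem 2: Upper Bound

The following local bound will also be used for Theorem 1.

**(4.1) Proposition.** *Let $w$ be a barrier for a convex body $B=-B$. Let $\rho\ge0$ be bounded, upper semicontinuous and zero for $x\notin Q$. Suppose $\nabla^mf_0\in B$ a.e. on $\mathbb R^m$. Let $\mathcal F_\delta$ be the set of all $f$ with $\nabla^mf\in B$ a.e. and $|f-f_0|<\delta$ on $[-5,5]^m$. Then*
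$$\lim_{\delta\downarrow0}\limsup_{\lambda\to\infty}N^{-3/4}E\sup_{f\in\mathcal F_\delta}|Z^\rho_\lambda(f)|\le\int_Q\rho(x,f_0(x))^{1/2}w(\nabla^mf_0(x))\,dx.$$

Every $f\in\mathcal F_\delta$ is a uniform limit from above, on $Q$, of members of one countable subclass. So the supremum here may be read as the actual supremum.

*Proof. Step 1: reductions.* Let $\sigma\ge0$ be smooth and supported in $[-2,2]^m$, with $\sigma(x)^2>\rho(x,f_0(x))$ on $Q$. By upper semicontinuity it suffices to obtain the bound $\int\sigma\,w(\nabla^mf_0)$ for each such $\sigma$.

By (2.4) we may treat the two signs separately. For small $\delta$ we have $\rho(x,y)\le\sigma(x)^2$ when $|y-f_0(x)|\le\delta$, and only this region affects $Z_\lambda^\rho(f)-Z_\lambda^\rho(f_0)$. By (2.3), which holds for either sign, we may replace $Z_\lambda^\rho$ by $Z=Z_\lambda^{\sigma^2}$. Since $w(-\,\cdot)$ is also a barrier, (2.1) shows that it is enough to bound $E\sup Z(f)$.

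Take $\delta\le1$. By interpolation, the derivatives of order less than $m$ of the members of $\mathcal F_\delta$ are uniformly bounded on $[-5,5]^m$. Multiply all these functions by a fixed smooth cutoff which equals 1 on $[-4,4]^m$ and is supported in $[-5,5]^m$, keeping their names. Now $F=\nabla^mf$ is bounded in $L^2\cap L^\infty(\mathbb R^m)$ and lies in $B$ on $[-4,4]^m$.

Fix a small $\eta>0$ with $B'=(1+4\eta)B\subset U$. We shall choose $q,\zeta,\varphi$ depending on $\eta$, then a large $L=2^b$, then a small $\delta$, and finally let $\lambda\to\infty$. Constants $C$ are independent of $\eta$ and of all these choices. Constants $C'$ may depend on $\eta,q,\zeta,\varphi$. Neither depends on $f$.

*Step 2: decomposition.* Let $q\ge\max(3,\eta^{-2})$ be odd. Take $0\le\zeta\in C_c^\infty((-1/q,1+1/q)^m)$ whose integer translates sum to 1.

Take a real Schwartz function $\varphi$ with $\hat\varphi\in C_c^\infty$, $\hat\varphi=1$ near 0, and $\|\varphi\|_1\le1+\eta$. To obtain one, start from $\varphi_0$ with the first two properties and use $\varphi_0+\psi-\psi*\varphi_0$, where $\psi$ is a sufficiently concentrated probability density with $\hat\psi\in C_c^\infty$.

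Let $S_\ell$ be convolution with $\ell^{-m}\varphi(\cdot/\ell)$. All moments of $\varphi$ of positive order vanish, so Taylor's formula gives
$$\|\nabla^i(f-S_\ell f)\|_\infty\le\theta\ell^{m-i},\qquad 0\le i<m.\tag{4.2}$$
By concentrating $\varphi$ with a dilation, we can make $\theta$ as small as we wish in terms of $\eta$ and $\zeta$.

For an offset $j\in\{b,\dots,2b-1\}$ and $k\ge0$ put
$$\ell_k=2^{-j}L^{-k},\quad F_k=S_{\ell_k}F,\quad g_k=(S_{\ell_{k+1}}-S_{\ell_k})f,\quad\Delta_k=\nabla^mg_k=F_{k+1}-F_k.$$
For large $L$, $F_k\in(1+2\eta)B$ on $[-3,3]^m$. Also each frequency occurs in at most two of the $g_k$, so $\sum_k\|\Delta_k\|_2^2\le C$.

Let
$$e(\ell)=\int\min(\ell|\omega|,1/(\ell|\omega|))^2|\hat F(\omega)|^2d\omega.$$
Then $\sum_{i\in\mathbb Z}e(2^{-i})\le C$, so some offset gives $\sum_ke(\ell_k)\le C/b$. By Plancherel's theorem,
$$\sum_{i<m}\ell_k^{2(i-m)}\|\nabla^ig_k\|_2^2+\sum_{i=1}^m\ell_k^{2i}\|\nabla^iF_k\|_2^2\le C'e(\ell_k).\tag{4.3}$$

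Next consider the grids of mesh $\ell_k$ with common origin $(i/q,\dots,i/q)$, where $0\le i<q$. Let $\Gamma_k$ be the set of points within $\ell_k/q$ of a hyperplane of the $k$th grid. Since $q$ is odd and $1/\ell_k$ is a power of 2, a given point lies in $\Gamma_k$ for at most $3m$ values of $i$. Hence some $i$ gives
$$\sum_k\int_{\Gamma_k}|\Delta_k|^2\le C\eta^2.\tag{4.4}$$
The pair $(j,i)$ depends on $f$, but it has only $bq$ possible values. By (2.4) we may restrict to the functions for which one given pair works.

Let $\kappa$ be the largest $k$ with $\lambda\ell_k^{2m}\ge N$. For a cube $J$ of the $k$th grid, let $J^+$ be the concentric cube of side $(1+2/q)\ell_k$. Let $\mathcal Q_k$ be the set of those $J$ for which $J^+$ meets the support of $\sigma$. An unrestricted sum $\sum_J$ runs over $0\le k<\kappa$ and $J\in\mathcal Q_k$.

Let $\zeta^J$ be the translate and dilate of $\zeta$ belonging to $J$. Put $g^J=\zeta^Jg_k$, let $T_J$ be the value of $F_k$ at the center of $J$, and let $o_J=\sup_{J^+}|F_k-T_J|$. On the support of $\sigma$,
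$$f=S_{\ell_0}f+\sum_Jg^J+(f-S_{\ell_\kappa}f).\tag{4.5}$$
Leibniz's rule gives $\nabla^mg^J=\zeta^J\Delta_k+r_J$, where
$$|r_J|\le C_\zeta1_{J^+}\sum_{i<m}\ell_k^{i-m}|\nabla^ig_k|.$$
Choose $\theta$ in (4.2) so that $r_J\in\eta B$ everywhere. We have
$$\sum_J|J|o_J^2\le\frac{C'}b,\qquad \sum_J\|\nabla^mg^J-1_J\Delta_k\|_2^2\le C\eta^2+\frac{C'}b,\qquad\sum_J\ell_k^2\|\nabla^{m+1}g^J\|_2^2\le C'L^2.\tag{4.6}$$
The first bound follows from (4.3) and the Sobolev–Poincaré inequality on $J^+$, since $m>m/2$. The second follows from (4.3) and (4.4). The third follows from Leibniz's rule, (4.3), and $\|\nabla^{m+1}g_k\|_2\le C'\ell_{k+1}^{-1}\|\Delta_k\|_2$.

*Step 3: increments of the barrier.* Put
$$\Phi_k=\int\sigma w(F_k)\ge0,\quad R_J=\int_{J^+}R(T_J,\nabla^mg^J),\quad \bar R_J=\min(0,R_J),\quad\sigma_J=\eta+\sup_{J^+}\sigma.$$
On $J^+$,
$$T_J+\nabla^mg^J=(1-\zeta^J)F_k+\zeta^JF_{k+1}+r_J+(T_J-F_k).$$
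This lies in $B'$ if $o_J\le c\eta$, and then $R_J\le0$ by (i). In all cases $R_J\le C|J|$. Thus (4.6) gives $\sum_J(R_J-\bar R_J)\le C'/b$.

Now
$$\Phi_{k+1}-\Phi_k=\int\sigma Dw(F_k)\Delta_k+\int\sigma R(F_k,\Delta_k).$$
After one integration by parts, (4.3) bounds the first integral in absolute value by
$$C(1+\|\nabla F_k\|_2)\|\nabla^{m-1}g_k\|_2\le C'(\ell_k+e(\ell_k)).$$
These bounds sum to at most $C'/b$.

The second integral equals $\sum_{J\in\mathcal Q_k}\int_{J^+}\sigma R(F_k,1_J\Delta_k)$. For large $L$ we have $|\sigma-\sigma_J|\le2\eta$ on $J^+$. Moreover
$$|R(T,z)-R(T',z')|\le C(|T-T'|+|z-z'|)(|z|+|z'|).$$
The Cauchy–Schwarz inequality and (4.6) therefore give, for large $L$,
$$\sum_{k<\kappa}\Big|\Phi_{k+1}-\Phi_k-\sum_{J\in\mathcal Q_k}\sigma_J\bar R_J\Big|\le C\eta.\tag{4.7}$$
The first bound in (4.6) also gives, for large $L$ and each $k<\kappa$,
$$\sum_{J\in\mathcal Q_k}\sigma_J|J^+|w(T_J)\le\Phi_k+C\eta.\tag{4.8}$$

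*Step 4: summation.* Let $\varepsilon=L^{-1-\eta}$, so that $s=(1+\eta)\log L$. Put $N_k=N+\log\ell_0-k\log L$ for $k\ge-1$. Then $N_{-1}\le N$ and $N_\kappa\ge(\log N)/(2m)\to\infty$.

For $J\in\mathcal Q_k$ write $g^J=ah_{J^+}$, with $a=N_k^{-1/2}$ and $h\in\mathcal D$. By Poincaré's inequality,
$$\pi_J:=a^2|J^+|\,\|h\|^2\le C\ell_k^2\|\nabla^{m+1}g^J\|_2^2.$$
So (4.6) gives $\varepsilon^2\sum_J\pi_J\le\eta$ for large $L$. Define
$$c_J(f)=\sigma_J\big[N_k^{3/4}(\bar R_J-\varepsilon^2\pi_J)-\tfrac34sN_k^{-1/4}|J^+|w(T_J)\big].$$
Raise the intensity over $J^+$ to $\lambda\sigma_J^2$, using (2.3), and apply (2.2). The rescaled intensity satisfies $\mu\ge\eta^2N_k^{-1/2}e^{2mN_k}$. Thus $a\to0$ and $\mu\to\infty$ uniformly in $J$. For large $\lambda$, Lemma 3.3 yields
$$E\sup_f\{Z(g^J)+c_J(f)\}\le2\eta s\,\sigma_J|J^+|N_k^{-1/4}.$$
Since $\sum_{k<\kappa}sN_k^{-1/4}\le CN^{3/4}$, the right sides sum to at most $C\eta N^{3/4}$.

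On the other hand, (4.7) and (4.8) give
$$\sum_Jc_J(f)\ge\sum_{k<\kappa}\big[N_k^{3/4}(\Phi_{k+1}-\Phi_k)-\tfrac34sN_k^{-1/4}\Phi_k\big]-C\eta N^{3/4}.$$
Uniformly in $k\le\kappa$, we have $N_{k-1}^{3/4}-N_k^{3/4}=(\frac34+o(1))N_k^{-1/4}\log L$. Summation by parts, with $0\le\Phi_k\le C$, now gives
$$\sum_Jc_J(f)\ge-N^{3/4}(\Phi_0+C\eta).$$
Taking $L$ large and then $\delta$ small ensures that $\Phi_0\le\int\sigma w(\nabla^mf_0)+\eta$ for every $f$ and every offset.

It remains to treat the two end terms of (4.5). The functions $S_{\ell_0}f$ are bounded in $H^{m+1}$ independently of $\lambda$, so they contribute $O(1)$ by (2.2), (2.3) and Lemma 2.7. The last term is bounded uniformly by $\theta\ell_\kappa^m$. Counting all points in a strip of that width, it contributes at most $C\lambda^{1/2}\theta\ell_\kappa^m=O(L^mN^{1/2})$.

Lemma 2.5, applied to (4.5), gives
$$E\sup_fZ(f)\le N^{3/4}\Big(\int\sigma w(\nabla^mf_0)+C\eta+o(1)\Big).$$
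Since $\eta$ is arbitrarily small, the proposition follows. Q.E.D.

Now take $\rho=1_{Q\times\mathbb R}$ and a polynomial $p_T$ with $\nabla^mp_T=T$. The functions $h\in W^{m,\infty}(\mathbb R^m)$ which vanish off $Q$ and satisfy $T+\nabla^mh\in B$ form a compact set in the supremum norm. Each of them satisfies $\int_Qw(T+\nabla^mh)\le w(T)$: shrink its support by rescaling, mollify, and use (i).

Cover the functions $p_T+h$ by finitely many neighborhoods from Proposition 4.1. By (2.1) and (2.4), for every barrier $w$,
$$\limsup_{\lambda\to\infty}N^{-3/4}V_\lambda(T)\le w(T).\tag{4.9}$$
Barriers exist. Since $G(\mathbf I)<\infty$, one may take $w(T)=C-|T|^2/2$ near $B$, with $C$ large.

## 5. Proof of Theorem 2: Lower Bound

In this section let $u(T)=\liminf_{\lambda\to\infty}N^{-3/4}V_\lambda(T)$ for $T\in B^\circ$. This is nonnegative, and bounded by (4.9). We show that $u$ itself can be approximated by barriers.

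For a continuous field $\Theta:Q\to B^\circ$, define $V_\lambda(\Theta)$ using the constraint $\Theta(x)+\nabla^mh(x)\in B$. Suppose that $T$ has distance at least $r$ from $\partial B$, that $0<t<1$, and that $|\Theta-T|\le tr$. By convexity, $T+z\in B$ implies $\Theta(x)+(1-t)z\in B$. So (2.2) gives
$$V_\lambda(\Theta)\ge(1-t)^{1/2}V_{(1-t)\lambda}(T).$$
Constant fields show that $u$ is continuous. Using a finite net of points $T$, we also get
$$V_\lambda(\Theta)\ge N^{3/4}\Big(\int_Qu(\Theta)-o(1)\Big)\tag{5.1}$$
as $\lambda\to\infty$ and the oscillation of $\Theta$ tends to 0. This is uniform over fields with values in a fixed compact subset of $B^\circ$.

Let $h\in\mathcal D$ with $T+\nabla^mh\in B^\circ$ on $Q$. Divide $Q$ into small equal cubes and optimize a further perturbation of $h$ in each cube. Since $EZ_\lambda(h)=0$, (2.1), (2.2) and (5.1) give
$$u(T)\ge\int_Qu(T+\nabla^mh).\tag{5.2}$$

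**(5.3) Proposition.** *Let $T_0\in B^\circ$ and let $A$ be a quadratic form. Suppose that for some $p\in\mathbb V$ and all small $z$,*
$$u(T_0+z)\ge u(T_0)+p\cdot z-\tfrac12A(z).$$
*Then every menu satisfies $E\xi-C_1\beta\le\frac34u(T_0)\log L$, where $C_1$ depends only on $d$ and $A$.*

*Proof.* Choose $r>0$ so that, for $|z|\le2r$, the hypothesis holds and $T_0+z\in B^\circ$. Fix $0<\tau<1/2$, and put $a=N^{-1/2}$ and $\kappa=\lfloor\tau N/\log L\rfloor$. Constants $C$ may depend on the menu and on $r$, but not on $\tau$ or $\lambda$. Let $\mathcal Q_k$ now be the partition of $Q$ into cubes of side $L^{-k}$.

We construct $f_0=0,f_1,\dots,f_\kappa$ in $\mathcal D$. Given $f_k$, let $M_k$ be the function equal on each $J\in\mathcal Q_k$ to the average of $\nabla^mf_k$ over $J$. Call $J$ *active* if $|M_k|\le r$ there. For active $J$ choose $h=h^J\in\mathcal H$ to maximize
$$\frac{Z_\lambda(f_k+ah_J)-Z_\lambda(f_k)}{a^{1/2}|J|}-A[h],$$
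and call the maximum $\xi_J(f_k)$. It is nonnegative because $0\in\mathcal H$. For other $J$ put $h^J=0$ and $\xi_J(f_k)=0$. Set $f_{k+1}=f_k+a\sum_J(h^J)_J$.

The following bounds hold whichever members of $\mathcal H$ are chosen. Summing geometric series gives
$$\|\nabla^{m+1}f_k\|_\infty\le CaL^k,\qquad\|\nabla^{m+1}f_k\|_2\le2aL^kH_1.$$
Hence $|\nabla^mf_k-M_k|\le Ca$ and $\|\nabla^mf_k-M_k\|_2\le C_1aH_1$. By induction on $k$, $|\nabla^mf_k|\le r+Ca$, which is at most $2r$ for large $\lambda$.

Since $\int\nabla^mh=0$ for $h\in\mathcal D$, the sequence $M_k$ is a martingale on $(Q,dx)$. Its increments are bounded by $Ca$, so $\int|M_k|^2\le C\kappa a^2\le C\tau$. The active cubes therefore have total volume at least $1-C\tau$. Also
$$a^2\sum_{J\in\mathcal Q_k}|J|A[h^J]=\tfrac12\int A(\nabla^m(f_{k+1}-f_k))\ge\tfrac12\int A(M_{k+1}-M_k)-C_1a^2H_1(H_0+H_1).\tag{5.4}$$

The function $f_k$ ranges over a deterministic set $\Omega_k$ with $\log|\Omega_k|\le2L^{m(k-1)}\log|\mathcal H|$. For a fixed $f\in\Omega_k$ the $\xi_J(f)$ are independent. By (2.1) and (2.2), on active cubes they have the law of $\max_{\mathcal H}(Z_\mu(h)-A[h])$, where $\mu=a\lambda L^{-2mk}\ge a\lambda^{1-\tau}$. Their first two moments thus converge to those of $\xi$, uniformly in $k$. Lemma 2.8 allows us to substitute the random $f_k$:
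$$E\sum_{J\in\mathcal Q_k}|J|\xi_J(f_k)\ge(1-C\tau)E\xi-2\big(L^{-m}E[\xi^2]\log|\mathcal H|\big)^{1/2}-o(1).$$
By construction,
$$Z_\lambda(f_{k+1})-Z_\lambda(f_k)=a^{1/2}\sum_{J\in\mathcal Q_k}|J|\big(\xi_J(f_k)+A[h^J]\big).$$
Sum over $k$, using (5.4), orthogonality of martingale increments, and $N^{-3/4}a^{1/2}=a^2$. With $D=\frac12E\int A(M_\kappa)$, so that $|D|\le C\tau$, we obtain
$$N^{-3/4}EZ_\lambda(f_\kappa)\ge\frac{\tau(E\xi-C_1\beta)}{\log L}+D-C\tau^2-o(1).\tag{5.5}$$

To use the remaining scales, divide $Q$ into cubes $J$ of side $(L^\kappa\lceil N\rceil)^{-1}$. For fixed $f\in\Omega_\kappa$ let
$$\xi'_J(f)=|J|^{-1}\sup\{Z_\lambda(f+h_J)-Z_\lambda(f):h\in\mathcal D,\ T_0+\nabla^m(f+h_J)\in B\}.$$
These variables are independent and nonnegative. The rescaled intensity $\mu=\lambda|J|^2$ has $N(\mu)=(1-\tau+o(1))N$, and $\nabla^mf$ oscillates by $o(1)$ on $J$. So (5.1) gives, uniformly in $f$,
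$$\sum_J|J|E\xi'_J(f)\ge((1-\tau)N)^{3/4}\Big(\int u(T_0+\nabla^mf)-o(1)\Big).$$
By (2.4) and (4.9), applied to the body $2B$, their second moments are at most $CN^{3/2}$. By Lemma 2.8, substituting $f_\kappa$ for $f$ loses at most $CN^{3/4}N^{-m/2}$ in the mean.

Perturbations in different cubes can be added without violating the constraint. Moreover $E\int u(T_0+M_\kappa)\ge u(T_0)-D$, by the hypothesis and $\int M_\kappa=0$. Therefore
$$N^{-3/4}V_\lambda(T_0)\ge N^{-3/4}EZ_\lambda(f_\kappa)+(1-\tau)^{3/4}(u(T_0)-D)-o(1).$$
Combining this with (5.5) and letting $\lambda\to\infty$,
$$u(T_0)\ge\frac{\tau(E\xi-C_1\beta)}{\log L}+(1-\tau)^{3/4}u(T_0)-C\tau^2.$$
Subtract $u(T_0)$, divide by $\tau$, and let $\tau\downarrow0$. Q.E.D.

It follows that $u>0$. Indeed, if $u(T_0)=0$, take $A=0$, $p=0$ and $\mathcal H=\{0,h\}$ with $h\ne0$. Then $\beta\to0$ as $L\to\infty$, giving $EW(h)^+\le0$, which is false.

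Under the hypothesis of Proposition 5.3, applying (5.2) to small multiples of $h$ shows that $A[h]\ge0$ on $\mathcal D$. The hypothesis persists when $A$ is increased. Lemma 3.2 therefore gives
$$A+\theta\mathbf I\in\mathcal A,\qquad G(A+\theta\mathbf I)\le\tfrac34u(T_0)\qquad\text{for all }\theta>0.\tag{5.6}$$

We regularize by inf-convolution and mollification, which are standard devices for Bellman equations (Crandall, Ishii and Lions, 1992; Krylov, 2000).

**(5.7) Lemma.** *If $B_1\subset B^\circ$ is compact and convex, then $u$ is a uniform limit on $B_1$ of barriers for $B_1$.*

*Proof.* Let $U_i$ be the open $ir$-neighborhood of $B_1$, with $r$ so small that $\overline{U_4}\subset B^\circ$. On $U_3$ put
$$v(T)=\inf_{T'\in B^\circ}\{u(T')+|T-T'|^2/t\}.$$
Since $u$ is bounded and continuous, for small $t$ the infimum is attained at a point $T+z$ with $|z|<r$, and $v\to u$ uniformly on $U_3$ as $t\downarrow0$. Applying (5.2) at $T+z$ shows that $v$ satisfies (i) on $U_3$.

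The function $v(T)-|T|^2/t$ is concave. By Alexandrov's theorem, $v$ has a second order expansion at almost every $T$; call its Hessian $-A_T$. The distribution $-D^2v$ is a matrix measure with density $A_T$ and nonnegative singular part (Evans and Gariepy, 1992, Sects. 6.3–6.4).

At such a point $T$ we have $u(T+z+z')\ge v(T+z')-|z|^2/t$ for small $z'$, with equality at $z'=0$. So the hypothesis of Proposition 5.3 holds at $T+z$ with the form $A_T+\theta\mathbf I$, for every $\theta>0$. Hence $A_T[h]\ge0$ on $\mathcal D$, and (5.6) gives
$$G(A_T+\theta\mathbf I)\le\tfrac34u(T+z)\le\tfrac34v(T)\qquad\text{for all }\theta>0.$$

Let $\psi$ be a smooth probability density supported in $\{|z|<r\}$. On $U_1$ put
$$w(T)=(\psi*v)(T)+\tfrac\theta2\big(\max_{T'\in B}|T'|^2-|T|^2\big),$$
and extend $w$ to a member of $C_c^\infty(\mathbb V)$. Both summands satisfy (i) on $U_1$. Also $-D^2w\ge\psi*(A_\cdot+\theta\mathbf I)$, and the right side belongs to $\mathcal A$. Since $G$ is nonincreasing and convex,
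$$G(-D^2w)\le\tfrac34\psi*v\le\tfrac34w\quad\text{on }U_1.$$
Thus $w$ is a barrier for $B_1$. Take $t$, $\theta$ and the support of $\psi$ small. Q.E.D.

By (2.2), the lower limit belonging to the body $tB$ is $t^{1/2}u(T/t)$. For $t>1$, apply Lemma 5.7 to $tB$ with $B_1=B$. It gives $\inf_ww(T)\le t^{1/2}u(T/t)$, the infimum being over barriers for $B$. Letting $t\downarrow1$ gives $\inf_ww(T)\le u(T)$. With (4.9), this proves the assertions of Theorem 2 about $u_B$. Its role in Theorem 1 is established next.

## 6. Proof of Theorems 1 and 3

Let $u=u_{B_0}$ and $u_k(T)=u_{kB_0}(T)=k^{1/2}u(T/k)$. By its definition as a limit, $u_k(T)$ is nondecreasing in $k$. Since $\rho=0$ outside $I^d$,
$$\lambda^{-1/2}\|Y_\lambda\|_{\mathcal C}=\sup\{|Z^\rho_\lambda(f)|:\|f\|_{(m)}\le K\}\quad\text{a.s.}$$
By Lemma 2.9 it suffices to study the mean of this variable.

*Upper bound.* The pairs $(f,k)$ with $0\le k\le K$, $|f|_*\le K-k$ and $\nabla^mf\in kB_0$ form a compact set $\mathcal S$, with locally uniform convergence for $f$. Fix $0<t<1/2$ and put $c=\min(1,K)/2$. For $(f_0,k_0)\in\mathcal S$ let
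$$f_1=(1-t)f_0+tc,\qquad k_1=k_0+t(K-c)/(1-t).$$
Then $K_{f_1}\ge(1-t)k_1>(1-t)k_0$. Hence $\|f_1\|_{(m)}<K$ and
$$u_{K_{f_1}}(\nabla^mf_1)\ge(1-t)^{1/2}u_{k_1}(\nabla^mf_0).$$
Where $0\le f_0\le1$ we have $0<f_1<1$ and $|f_1-f_0|\le t$. Uniform continuity of $\rho$ on $I^d$ gives
$$\int_Q\rho(x,f_0(x))^{1/2}u_{k_1}(\nabla^mf_0)\,dx\le\Lambda+o(1)\qquad(t\downarrow0),$$
uniformly on $\mathcal S$.

Choose $k_2\in(k_0,k_1)$. Lemma 5.7 provides a barrier for $k_2B_0$ which is within $t$ of $u_{k_1}$ on that body. Proposition 4.1 then gives a $\delta>0$ such that, on the neighborhood
$$\{(f,k)\in\mathcal S:k<k_2,\ |f-f_0|<\delta\text{ on }[-5,5]^m\},$$
we have $\limsup_\lambda N^{-3/4}E\sup|Z_\lambda^\rho(f)|\le\Lambda+o(1)$, with the error tending to 0 with $t$. Take a finite subcover, apply (2.4), and let $t\downarrow0$.

*Lower bound.* Fix $f$ with $\|f\|_{(m)}<K$. Mollification increases neither term of $\|f\|_{(m)}$, so by Fatou's lemma it suffices to treat smooth $f$. Choose $k<K_f$ close enough to $K_f$ that $\nabla^mf$ lies in a compact subset of $kB_0^\circ$.

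Divide $Q$ into cubes $J$ of side $\ell$. In each cube allow any perturbation $h_J$, $h\in\mathcal D$, with $\nabla^m(f+h_J)\in kB_0$. The sum of these perturbations has $|\cdot|_*$ norm at most $C\ell$. For small $\ell$, every resulting function therefore has $\|\cdot\|_{(m)}$ norm at most $|f|_*+C\ell+k\le K$.

Let $\rho_J=\inf\{\rho(x,y):x\in J,\ |y-f(x)|\le C\ell\}$. By (2.3), (2.1), (2.2) and (5.1),
$$\liminf_{\lambda\to\infty}\lambda^{-1/2}N^{-3/4}E\|Y_\lambda\|_{\mathcal C}\ge\sum_J\rho_J^{1/2}\int_Ju_k(\nabla^mf)-o(1)\qquad(\ell\downarrow0).$$
Let $\ell\downarrow0$, then $k\uparrow K_f$, and take the supremum over $f$. The resulting bound is $\Lambda$.

For uniform $P$, small positive constant functions $f$ give $\Lambda\ge K^{1/2}u(0)$, and the upper bound on $\Lambda$ is immediate. This proves Theorem 1.

*Proof of Theorem 3.* Substituting $t^{-2/3}h$ for $h$ shows that $\xi_\varepsilon(tA)$ has the law of $t^{-1/3}\xi_{\varepsilon/\sqrt t}(A)$. Thus $G(tA)=t^{-1/3}G(A)$.

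For $m=1$ we have $B_0=[-1,1]$, and (ii) says that $w''<0$ and $g(-w'')^{-1/3}\le\frac34w$. Condition (i) then follows from concavity. If $g$ were 0, all positive multiples of a barrier would be barriers, contradicting $u>0$. So $g>0$, and the barrier condition is
$$w>0,\qquad -w''w^3\ge\gamma^4\quad\text{near }[-1,1],\qquad\text{where }\gamma=(4g/3)^{3/4}.$$

The function $v(T)=\gamma(1-T^2)^{1/2}$ satisfies $-v''v^3=\gamma^4$ on $(-1,1)$. For $t>1$, the function $t^{1/2}v(T/t)$ satisfies the same equation near $[-1,1]$ and so gives a barrier. Hence $u\le v$.

If $v-w$ had a positive maximum on $[-1,1]$ for some barrier $w$, it would be attained at an interior point. There $v>w>0$ and $-v''\ge-w''>0$, so $-v''v^3>\gamma^4$, a contradiction. Hence $u=v$.

Since $v$ is largest at 0, Theorem 1 gives $\Lambda=\gamma K^{1/2}$ for uniform $P$. Finally $N(n)=\frac12\log n$. Q.E.D.
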